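# Near-optimality of arterial trees grown one terminal at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained constructive optimization builds an arterial tree by adding random terminals one by one, each in the way that least increases the volume. We bound how far the result can be from the global optimum. The terminals are independent and uniformly distributed, have equal flows and pressures, and are fed by Hagen–Poiseuille pipes that may cross.

If the cross-section areas are optimized at every step, the expected ratio of the grown volume to the least volume of any network is bounded independently of the number of terminals. This holds in two and three dimensions. In the plane, optimizing only the first $k$ terminals globally brings the expected volume of every later tree within a factor $1+o(1)$ of that of the best tree, as $k\to\infty$.

When the areas are instead tied by Murray's bifurcation law, as in the original method, we treat planar trees with local connections. The loss is then at most a polylogarithmic factor. It is bounded in probability when growth starts from a suitable seed of polylogarithmic size.

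## 1. Introduction

There are two established ways of computing a pipe network that supplies many outlets at low cost. In the ground structure approach of Klarbring et al. [13], dissipation is minimized under a volume constraint. The problem is non-convex, and one computes a local optimum. In constrained constructive optimization (CCO), due to Schreiner and co-workers [10,19,20], random terminals are attached one at a time. Each is joined where it adds the least volume, with all radii readjusted to keep the terminal pressures equal. CCO remains a standard generator of vascular models [12].

The authors of [13] objected that CCO poses no overall problem, so that its trees might be artefacts of the procedure. They also proposed growth as a way around the non-convexity. Both remarks lead to one question: how far is a grown tree from the global optimum? Every step ignores all later terminals, and a fixed relative loss at each doubling of their number $n$ would accumulate to a power of $n$.

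The purpose of this paper is to rule out such an accumulation. For the ordinary volume, the main results are as follows.

1. With freely optimized areas, the grown tree is within a constant factor of the global optimum in expectation, in the plane and in space. The competitors may have any junctions and loops (Proposition 5).
2. With free areas in the plane, a globally optimal start on $k$ terminals makes all later trees nearly optimal in expected volume, uniformly in $n\ge k$ (Proposition 6).
3. With Murray's bifurcation law also imposed, planar growth by local connections loses at most a polylogarithmic factor. From a suitable seed of polylogarithmic size, the factor is bounded in probability (Proposition 7 and Section 5.2).

The terminals are independent and uniform throughout. Implementations of CCO also reject terminals too close to the tree, test for intersections, and often examine only a fixed number of segments. These features are not modelled.

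The earlier evidence known to us is numerical. Global searches have been proposed as alternatives or supplements to CCO [9,11], and Ronellenfitsch and Katifori [18] observed that tissue growth steers an adaptive network to good optima.

The closest theorems concern costs that are sums of concave functions of the individual pipe flows [1,5]. For such costs, constant-factor algorithms are known when all terminals are given in advance [6]. Meyerson et al. [16] obtained a constant factor for random arrivals, using randomized pipe types under restrictions on the costs. Charikar and Karagiozova [2] analysed a random-order greedy rule with inflated demands. Equal terminal pressures couple the areas of all pipes, so these results do not apply to CCO.

Our proofs match the new terminal to a uniformly chosen old one and attach it nearby. On average, the cost of the extra flow is then at most what homogeneity requires, up to an error. The work lies in bounding this error for a tree of unknown shape.

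Section 2 gives the state problem and Section 3 the optimization problem. Growth is analysed in Section 4, with the longest proof placed in Appendix A. Section 5 contains two examples and Section 6 lists what remains open.

## 2. State problem

### 2.1. Basic equations

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be the image of the unit cube under a volume-preserving bi-Lipschitz map. Boxes, discs and balls of unit volume are included [8]. The inlet $o\in\Omega$ is fixed. The terminals $\xi_1,\xi_2,\dots$ are independent and uniform in $\Omega$.

A *tree* is a binary tree of straight segments, rooted at $o$, with leaves $\xi_1,\dots,\xi_n$. Segments may have zero length and may cross without being joined. Every terminal draws unit flow, so the flow $q_e$ in segment $e$ is the number of terminals it feeds. In suitable units, Hagen–Poiseuille's equation gives the pressure drop

$$\Delta p_e=\ell_eq_e/x_e^2, \tag{1}$$

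where $\ell_e$ is the length and $x_e$ the cross-section area. The pressure is $1$ at the inlet and $0$ at the terminals. A terminal segment of zero length is regarded as an orifice, which absorbs the remaining pressure.

As in [13,20], the cost is the generalized volume $\sum_e\ell_ex_e^\sigma$. We take $0<\sigma<2$, where $\sigma=1$ gives the ordinary volume, and put

$$b=\frac\sigma2,\qquad t=\frac b{1+b},\qquad \alpha=2t.$$

Thus $1-t=1/(1+b)$ and $(1-t)b=t$. The letters $c,C$ denote positive constants depending only on $\Omega$, $\sigma$ and the parameter $\kappa$ of Section 4.2.

### 2.2. Free areas

Let $V_F(T)$ be the least cost of a tree $T$ when the total drop to each terminal is at most $1$. In terms of the drops on segments of positive length, this is the convex problem of minimizing

$$\sum_e\ell_e^{1+b}q_e^{\,b}\,\Delta p_e^{-b} \tag{2}$$

under linear constraints. At the minimum, a terminal segment of positive length ends at pressure $0$, since it could otherwise be narrowed.

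Whatever the shape of the tree, only a limited length of it can be at low pressure.

**Proposition 1.** *Give $T$ its optimal areas and put $H=V_F(T)^{1-t}n^t$. For every $h>0$, the part of $T$ with pressure at most $h$ has length at most $hH$.*

**Proof.** Write the Karush–Kuhn–Tucker multipliers as $bw_j\ge0$, and let $w_e$ be the sum of $w_j$ over the terminals fed by $e$. With $g_e=\Delta p_e/\ell_e$, stationarity and complementarity give

$$w_e=q_e^{\,b}g_e^{-1-b},\qquad V_F(T)=\sum_ew_e\Delta p_e=\sum_jw_j .$$

In particular, $1/g_e\le w_e^{1-t}$. For almost every $s\in(0,1)$, the segments on which the pressure takes the value $s$ feed disjoint sets of terminals. There are at most $n$ of them. By Hölder's inequality, their values of $1/g_e$ sum to at most $H$. Integration over $s\le h$ gives the claim. □

### 2.3. Areas obeying the bifurcation law

The original CCO also requires Murray's law [17], $x_e^{3/2}=x_{e_1}^{3/2}+x_{e_2}^{3/2}$, wherever $e$ divides into $e_1,e_2$. The areas are then determined by a recursion (cf. [10]). Put

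$$y_e=\ell_eq_e,\qquad Y_e=Z_e+y_e,\qquad Z_e^{3/4}=Y_{e_1}^{3/4}+Y_{e_2}^{3/4}, \tag{3}$$

with $Z_e=0$ on terminal segments. Then

$$x_e^2=\frac{Y_e}{p_e},\qquad p_e=\prod_{f\succ e}\frac{Z_f}{Y_f}, \tag{4}$$

where $f\succ e$ means that $f$ lies strictly upstream of $e$, and $p_e$ is the pressure at the upstream end of $e$. For these areas we take $\sigma=1$ and write $V_M(T)=\sum_e\ell_ex_e$. The area at the inlet is denoted by $x_0$.

An *end* is either end of a specified segment $e$. It carries the values $q=q_e$ and $x=x_e$, together with $Y=Y_e$ upstream or $Y=Z_e$ downstream. Thus $Y=px^2$ at every end.

**Proposition 2.** *The areas (4) have the following properties.*

*(i) At any end, $Y$ is at least the sum of the distances to the terminals fed. The volume downstream is at most $x$ times the length downstream, and hence at most $xY$.*

*(ii) Ends feeding disjoint sets of terminals satisfy $\sum x^{3/2}\le x_0^{3/2}$.*

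*(iii) $x_0^3\le nV_M(T)$.*

**Proof.** Since $Z_e\ge Y_{e_1}+Y_{e_2}$, the value $Y$ is at least the sum of $\ell_hq_h$ over the segments $h$ downstream. Areas do not increase downstream. This proves (i), and (ii) follows from the bifurcation law.

For (iii), we show by induction that the volume downstream of an end is at least $x^3p/q$. By (1), both quantities increase by $\ell_ex_e$ as we move up a segment. At a bifurcation, the Cauchy–Schwarz inequality gives $x_{e_1}^3/q_{e_1}+x_{e_2}^3/q_{e_2}\ge x_e^3/q_e$. □

### 2.4. Matching a new terminal to an old one

A *matching* is a random index $J$, defined jointly with $\xi_{n+1}$, which is uniform on $\{1,\dots,n\}$ conditionally on $\xi_1,\dots,\xi_n$. We use two known transport estimates. They carry over from the cube to $\Omega$ by the assumed map.

**(M1)** If $d=2$, then outside an event of probability $O(n^{-6})$ determined by $\xi_1,\dots,\xi_n$, there is a matching with $|\xi_{n+1}-\xi_J|\le Cn^{-1/2}\log^{3/4}n$. See [14] and [4, Theorem 1.1].

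**(M2)** For each $r\ge1$ there is a matching with $(\mathbb E|\xi_{n+1}-\xi_J|^r)^{1/r}\le C_r\omega_n$, where

$$\omega_n=n^{-1/3}\quad(d=3),\qquad \omega_n=n^{-1/2}\log(n+2)\quad(d=2).$$

For $d=3$, see [7]. For $d=2$, this follows from (M1).

## 3. Optimization problem

Consider all finite pipe networks that deliver unit flow from $o$ to each of $\xi_1,\dots,\xi_n$, with mean pressure drop at most $1$. Equivalently, the dissipation $\sum_e\ell_eq_e^2/x_e^2$ is at most $n$. Let $V_n^*$ be the infimum of their costs.

By scaling the areas, this is the arterial tree problem of [13] without upper bounds on the areas, optimized over all ground structures as well. The trees of Sections 2.2 and 2.3 are among the competitors.

From now on we assume

$$d=3,\ \ 0<\sigma<2,\qquad\text{or}\qquad d=2,\ \ \tfrac23<\sigma<2. \tag{5}$$

Put $S_n=\sum_{i\le n}i^{-\alpha-1/d}$, which is bounded when $d=2$. The following estimate uses standard arguments [1,3,6].

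**Proposition 3.** *Always $V_n^*\ge n^{-b}\max_j|\xi_j-o|^{1+b}$. For large $n$, except with probability $e^{-cn^{1/3}}$,*

$$V_n^*\ge c\,n^bS_n^{1+b}.$$

**Proof.** For a feasible network of cost $V$, Hölder's inequality gives

$$G:=\sum_e\ell_e|q_e|^\alpha=\sum_e(\ell_ex_e^\sigma)^{1-t}(\ell_eq_e^2/x_e^2)^t\le V^{1-t}n^t. \tag{6}$$

Hence $V\ge n^{-b}G^{1+b}$. The physical flow has no directed cycle. Flows with the same directions and outflows form a polytope on which $G$ is concave, and its vertices are flows on trees. It therefore suffices to bound $G$ from below on trees. There $G\ge\max_j|\xi_j-o|$, which proves the first claim.

Let $W$ be the 1-Wasserstein distance between the uniform measure and the empirical measure of the terminals. Moving one terminal changes $W$ by at most $C/n$. By (M2) and the bounded differences inequality [15], $W\le Cn^{-1/3}$ except with probability $e^{-cn^{1/3}}$.

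For $k\ge1$, let $\Gamma$ consist of $o$ and the pipes with $q_e\ge n/k$. This set is connected. If its length is at least $k^{1-1/d}$, then

$$\sum_e\ell_e\min(q_e,n/k)\ge c\,nk^{-1/d}. \tag{7}$$

Otherwise its $r$-neighbourhood has volume at most $C(r^{d-1}k^{1-1/d}+r^d)$. This is at most $1/2$ for $r=c_1k^{-1/d}$ with $c_1$ small. Consequently,

$$\sum_{q_e<n/k}\ell_eq_e\ge\sum_j\operatorname{dist}(\xi_j,\Gamma)\ge n(r/2-W).$$

Thus (7) holds for $1\le k\le cn$ if $d=3$, and for $k=1$ if $d=2$.

Multiply (7) by $(n/k)^{\alpha-1}$ and sum over the powers of two in this range. The geometric series on the left sum to at most $CG$. Hence $G\ge cn^\alpha S_n$, and the second claim follows. □

## 4. Algorithm

A *connection* of $\xi_{n+1}$ replaces one segment by three, joining its two ends and $\xi_{n+1}$ to a new bifurcation point. The connection is *plain* if that point lies on the old segment. All growth estimates will be reduced to the following recursion.

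**Proposition 4.** *Suppose that $v_n>0$, $\beta_n,\lambda_n\ge0$ and*

$$v_{n+1}\le\Big(1+\frac{b+\beta_n}n\Big)v_n+\lambda_n\Big(\frac{v_n}n\Big)^t\qquad(n\ge k). \tag{8}$$

*Then $f_n=(v_n/n^b)^{1-t}$ satisfies*

$$f_n\le\exp\Big(\frac Ck+\sum_{i=k}^{n-1}\frac{\beta_i}i\Big)\Big(f_k+\sum_{i=k}^{n-1}\lambda_ii^{-\alpha}\Big).$$

**Proof.** Concavity of $v^{1-t}$ gives

$$v_{n+1}^{1-t}\le\big(1+(t+\beta_n)/n\big)v_n^{1-t}+\lambda_nn^{-t}.$$

Divide by $(n+1)^t$, use $(1+1/n)^{-t}\le e^{-t/n+1/n^2}$, and iterate. □

### 4.1. Growth with free areas

A sequence of trees $T_n$, each determined by $\xi_1,\dots,\xi_n$, is called a *growth* if

$$V_F(T_{n+1})\le V_F(T')\quad\text{for every plain connection }T'\text{ of }\xi_{n+1}\text{ to }T_n. \tag{9}$$

Choosing the cheapest connection gives a growth. Any further change of geometry or topology that lowers the cost is also allowed.

**Proposition 5.** *Under (5), every growth starting from the segment $[o,\xi_1]$ satisfies*

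$$\mathbb E\,V_F(T_n)\le Cn^bS_n^{1+b},\qquad \mathbb E\,\frac{V_F(T_n)}{V_n^*}\le C\qquad\text{for all }n.$$

*In particular, for $\sigma=1$ the expected grown and optimal volumes both have order $\sqrt n$ in the plane and $\sqrt n\,\log^{3/2}n$ in space.*

**Proof.** Put $v_n=\mathbb EV_F(T_n)$ and $\delta=n^{-1/d}$. From each terminal $\xi_j$, follow the tree upstream for a length $\delta$, stopping at the inlet if it is reached earlier. Call this arc $I_j$, its upper point $z_j$, and the pressure there $P_j>0$.

Take a matching $J$ and connect $\xi_{n+1}$ at $z_J$, keeping all old pressures. The cost of each pipe upstream of $z_J$ is multiplied by $(1+1/q_e)^b\le1+b/q_e$. Segment $e$ feeds $\xi_J$ with probability $q_e/n$. The cost of the new pipe is given by (2). Thus (9) implies

$$v_{n+1}\le(1+b/n)v_n+\mathbb E\big[L^{1+b}P_J^{-b}\big],\qquad L=|\xi_{n+1}-\xi_J|+\delta. \tag{10}$$

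We next bound the effect of small pressures. Let $M_j$ count the terminals of $T_n$ within distance $2\delta$ of $\xi_j$, including $\xi_j$. If a point lies on $N$ arcs, then $M_j\ge N$ for each of them. Hence $\sum_j\mathbf 1_{I_j}/M_j\le1$. The pressure on $I_j$ is at most $P_j$, so Proposition 1 gives

$$\frac1n\sum_{j:\ |I_j|=\delta,\ P_j\le h}\frac1{M_j}\le\min\Big(1,\frac{hH}{n\delta}\Big).$$

The remaining terminals have $P_j=1$ and lie within distance $\delta$ of $o$, so their values $1/M_j$ sum to at most $1$.

Take $\gamma=(1+b)/2$, which lies in $(b,1)$. Integrating the preceding distribution bound gives

$$\frac1n\sum_j\frac{P_j^{-\gamma}}{M_j}\le\frac1{1-\gamma}\Big(\frac H{n\delta}\Big)^\gamma+\frac1n .$$

Proposition 1 also gives $\mathbb EH\ge\mathbb E|\xi_1-o|\ge c$, which lets us absorb the term $1/n$. By Jensen's inequality,

$$\mathbb E\frac{P_J^{-\gamma}}{M_J}\le C\Big(\frac{\mathbb EH}{n\delta}\Big)^\gamma\le C\delta^{-\gamma}\Big(\frac{v_n}n\Big)^{(1-t)\gamma}. \tag{11}$$

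Let $r=\gamma/(\gamma-b)$, and choose the matching from (M2) with exponent $2(1+b)r$. Given $\xi_j$, the variable $M_j-1$ is binomial with bounded mean. Every moment of $M_J$ is therefore bounded. Hölder's inequality, (11) and the Cauchy–Schwarz inequality yield

$$\mathbb E\big[L^{1+b}P_J^{-b}\big]\le\Big(\mathbb E\frac{P_J^{-\gamma}}{M_J}\Big)^{b/\gamma}\Big(\mathbb E\big[L^{(1+b)r}M_J^{r-1}\big]\Big)^{1/r}\le C\omega_n^{1+b}\delta^{-b}\Big(\frac{v_n}n\Big)^t .$$

Thus (8) holds with $\beta_n=0$ and

$$\lambda_n=Cn^{-1/3}\quad(d=3),\qquad\lambda_n=Cn^{-1/2}\log^2(n+2)\quad(d=2). \tag{12}$$

Under (5), $\sum_{i<n}\lambda_ii^{-\alpha}\le CS_n$. Proposition 4 now gives the first claim.

A connection at the inlet is always available, so $V_F(T_n)\le\sum_j|\xi_j-o|^{1+b}$. By Proposition 3, the ratio $V_F(T_n)/V_n^*$ never exceeds $n^{1+b}$. The exceptional event of that proposition therefore contributes a bounded amount to the expected ratio. On its complement we use the first claim. □

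**Remark 1.** One may instead choose each connection for the dissipation objective of [13]. Since equality is attainable in (6), this means minimizing $G$. Connecting at $\xi_J$ gives $\mathbb EG(T_{n+1})\le(1+\alpha/n)\mathbb EG(T_n)+C\omega_n$. Hence $\mathbb EG(T_n)\le Cn^\alpha S_n$, which again matches the lower bound.

Let $V_n^F$ be the infimum of $V_F(T)$ over all trees on the first $n$ terminals.

**Proposition 6.** *Let $d=2$ and $2/3<\sigma<2$, or $d=3$ and $1<\sigma<2$. There are numbers $\varepsilon_k\to0$ such that every growth starting from a tree $T_k$ with $V_F(T_k)\le(1+1/k)V_k^F$ satisfies*

$$\mathbb EV_F(T_n)\le(1+\varepsilon_k)\,\mathbb EV_n^F\qquad\text{for all }n\ge k.$$

**Proof.** The derivation of (8) and (12) did not depend on the starting tree. In the stated range, $\sum_i\lambda_ii^{-\alpha}$ converges. With $f_n^*=(n^{-b}\mathbb EV_n^F)^{1-t}$, Proposition 4 gives

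$$f_n^*\le f_n\le(1+C/k)f_k^*+C\sum_{i\ge k}\lambda_ii^{-\alpha}.$$

Hence $f_n^*$ is bounded and $\limsup f_n^*\le\liminf f_k^*$. Its limit is positive by Proposition 3. The same inequality then shows that $f_n/f_n^*\to1$ as $k\to\infty$, uniformly in $n\ge k$. □

### 4.2. Growth under the bifurcation law

Let $d=2$ and $\sigma=1$. Fix $\kappa\ge1$ and put

$$\rho_n=\operatorname{diam}(\Omega)\,n^{-1/2}\log^\kappa(n+2).$$

A connection of $\xi_{n+1}$ is *local* if:

- the new terminal segment has length at most $\max\{\rho_{n+1},\min_{j\le n}|\xi_{n+1}-\xi_j|\}$;
- neither of the other two new segments is longer than the segment they replace.

*Local growth* chooses, at each step, a local connection with the least volume $V_M$. It starts from a seed $T_k$ determined by the first $k$ terminals. Let $\mathcal A$ be the event that

$$\ell_e\le q_e\rho_k\quad\text{for every segment of }T_k. \tag{13}$$

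For $k=1$, this always holds.

**Proposition 7.** *For planar local growth with $\sigma=1$, put*

$$F_n=\big(n^{-1/2}\,\mathbb E[V_M(T_n)\mathbf 1_{\mathcal A}]\big)^{2/3}.$$

*Then, for all $n\ge k$,*

$$F_n\le\Big(1+\frac C{\log(k+2)}\Big)F_k+Ck^{-1/6}\log^C(n+2). \tag{14}$$

*In particular, growth from a single terminal satisfies*

$$\mathbb EV_M(T_n)\le C\log^C(n+2)\,\mathbb EV_n^*.$$

**Proof.** Inequality (14) is proved in Appendix A. The last claim follows from the case $k=1$ and Proposition 3. □

## 5. Examples

### 5.1. A poor local optimum

Local optimality on a ground structure gives no comparable guarantee. Allow all pipes between $o,\xi_1,\dots,\xi_n$, and consider the star joining each terminal directly to $o$. Choose its areas to give equality in (6).

A small change of areas changes the flows only slightly. Flows of size $\varepsilon$ in unused pipes add a term of order $\varepsilon^\alpha$ to $G$, and save only $O(\varepsilon)$ on the star. By (6), the star is a local optimum. Its expected cost has order $n$. For $d=2$ and $\sigma=1$, this exceeds the expected cost of the grown tree of Proposition 5 by a factor of order $\sqrt n$.

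### 5.2. A seed for local growth

Halve the unit square repeatedly, in alternating directions, and map the cells to $\Omega$. Place a bifurcation in each cell whose two halves both contain one of $\xi_1,\dots,\xi_k$. Join bifurcations and terminals according to inclusion of cells, and join the top bifurcation to $o$.

Each segment feeds the terminals of a cell of some level $i$ and has length at most $C2^{-i/2}$. There are at most $2^i$ segments of that level. Proposition 2(ii) and Hölder's inequality give

$$V_M(T_k)\le Cx_0\sum_i2^{-i/2}2^{i/3}\le Cx_0.$$

By Proposition 2(iii), $V_M(T_k)\le C\sqrt k$.

By Chernoff's bound, with probability tending to one, every cell of area $a\ge C\log k/k$ contains at least $ka/2$ terminals. Then $\ell_e\le C(\max\{q_e,\log k\}/k)^{1/2}$, so (13) holds for large $k$.

Taking $k$ to be a sufficiently large power of $\log n$, we obtain $\mathbb E[V_M(T_n)\mathbf 1_{\mathcal A}]\le C\sqrt n$ from (14). Thus $V_M(T_n)/V_n^*$ is bounded in probability.

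## 6. Further work

The following questions are not settled here. (i) Under the bifurcation law, we have no bound in three dimensions. In the plane, we do not know whether locality, or the logarithms for growth from one terminal, can be removed. (ii) Rejecting terminals near the tree destroys their independence and would require a substitute for (M1) and (M2). (iii) Our constants are not sharp enough to predict the percentage lost in a practical computation. (iv) For the ordinary volume in space, it remains to decide whether local remodelling can bring the ratio in Proposition 5 close to its best possible value.

## Appendix A. Proof of Proposition 7

The pressures can no longer be held fixed when a terminal is added. We therefore estimate the response of the recursion (3).

### A.1. Preliminaries

Let $n\ge k$ exceed a sufficiently large constant. Let $\mathcal G_n$ be the event that:

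(a) there is a matching with $|\xi_{n+1}-\xi_J|\le\rho_{n+1}$;

(b) for all $i\le n$ and $r>0$, every disc of radius $r$ contains at most $C(ir^2+\log n)$ of $\xi_1,\dots,\xi_i$;

(c) for $2\le j\le n$, an earlier terminal lies within $C(\log n/j)^{1/2}$ of $\xi_j$.

Its complement has probability $O(n^{-6})$. For (a), use (M1). For (b), apply Chernoff's bound to grid squares of side $(\log n/i)^{1/2}$. For (c), the probability that the distance exceeds $r$ is at most $e^{-c(j-1)r^2}$.

On $\mathcal A$, every segment has length at most $Cn$. Proposition 2(i),(iii) then gives the crude bounds

$$V_M(T_n)\le Cn^{7/2},\qquad x_0^2\le Cn^3. \tag{A.1}$$

Now fix $T_n$ on $\mathcal A\cap\mathcal G_n$. Write $V=V_M(T_n)$ and

$$\Lambda=C\log^\kappa n,\qquad\varepsilon=\Lambda^{-4},\qquad m=\Lambda^{40},\qquad\bar\jmath=\max(j,k).$$

For a segment or an end, let $K$ be the least $\bar\jmath$ among the terminals it feeds. Then

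$$\ell_e\le\Lambda q_eK_e^{-1/2}. \tag{A.2}$$

This holds for the seed by (13), and for each new terminal segment by (c). It is inherited by the other two segments of a local connection.

At an end with value $Y$, let $N_i$ count the terminals fed whose index is at most $i$. By Proposition 2(i), at most $Y/r$ of them are farther away than $r$. Taking $r=(Y/i)^{1/3}$ in (b), we obtain

$$N_i\le C(Y^{2/3}i^{1/3}+\log n)\qquad(i\ge1). \tag{A.3}$$

Call a segment or end *thick* if $q>m$, and *thin* otherwise. At a thick end, (A.3) with $i=n$ gives

$$Y\ge cq^{3/2}n^{-1/2}. \tag{A.4}$$

Put $\phi_f=y_f/Y_f$. For thick $f$ we have $\phi_f\le\log(Y_f/Z_f)$. Since $Y$ increases upstream, (A.1) and (A.4) show that along any path to the inlet,

$$\sum_{f\text{ thick}}\phi_f\le C\log n. \tag{A.5}$$

Call an end *small* if $Y\sqrt K<m^{60}$. Every thin end is small, because (3) and (A.2) give $Y^{3/4}\le2m(\Lambda m^2K^{-1/2})^{3/4}$. For small ends feeding disjoint sets of terminals, Hölder's inequality and Proposition 2(ii) give

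$$\sum xY\le m^{60}x_0\Big(\sum_j\bar\jmath^{\,-3/2}\Big)^{1/3}\le2m^{60}k^{-1/6}x_0. \tag{A.6}$$

### A.2. Response of the recursion

At each end with $Y>0$, there are weights $w_h\ge0$ on the downstream segments such that

$$\sum_hw_h=1,\qquad w_h\le(y_h/Y)^{3/4}, \tag{A.7}$$

with the following property. If each $y_h$ is multiplied by $r_h>0$, the new value $\widetilde Y$ satisfies

$$\Big(\sum_hw_hr_h^{3/4}\Big)^{4/3}\le\frac{\widetilde Y}Y\le\sum_hw_hr_h. \tag{A.8}$$

To construct them, proceed upstream. Along $e$, multiply the existing weights by $1-\phi_e$ and give $e$ the weight $\phi_e$. At a bifurcation, multiply the weights of branch $e_i$ by $(Y_{e_i}/Z_e)^{3/4}$. A branch with $Y=0$ receives zero weight. Both operations preserve (A.7), since $u\le u^{3/4}$ on $[0,1]$. They preserve (A.8) by concavity of $u^{3/4}$.

For each $j$, consider a trial connection with its bifurcation at $\xi_j$ and a new terminal segment of any length $g_j\le\rho_{n+1}$. It is local. At a given thick end, write the resulting value as $Y'=(1+\eta_j)Y$. Thus $\eta_j=0$ unless the end feeds $\xi_j$. We claim that

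$$\eta_j\ge0,\quad\sum_j\eta_j\le1+C\varepsilon\qquad\text{at thick ends}, \tag{A.9}$$

$$\eta_j\le C\varepsilon,\quad\sum_j\eta_j\ge1-C\varepsilon\qquad\text{at ends that are not small}. \tag{A.10}$$

First take $g_j=0$, and denote the relative changes by $\widetilde\eta_j$. Then $r_h=1+1/q_h$ on segments feeding $\xi_j$, and $r_h=1$ elsewhere. Put $\chi=\sum_hw_h/q_h$. Use (A.8) with the inequalities $(1+u)^{3/4}\ge1+\frac34u-\frac3{32}u^2$ and $(1+u)^{4/3}\ge1+\frac43u$ for $u\ge0$. This gives

$$0\le\widetilde\eta_j\le\chi\le1,\qquad1-\chi\le\sum_j\widetilde\eta_j\le1. \tag{A.11}$$

Each operation in (3) is increasing and 1-Lipschitz in the variable $Y^{3/4}$. Restoring $g_j$ therefore gives

$$\widetilde Y^{3/4}\le(Y')^{3/4}\le\widetilde Y^{3/4}+g_j^{3/4}. \tag{A.12}$$

At a thick end, (A.4) implies $(g_j/Y)^{3/4}\le C\Lambda^{3/4}q^{-9/8}\le C\varepsilon/q$. Hence $0\le\eta_j-\widetilde\eta_j\le C\varepsilon/q$, which proves (A.9).

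For (A.10), it remains to bound $\chi$. Each terminal is the oldest terminal of at most $m$ thin segments. By (A.2) and (A.7),

$$\chi\le\frac1m+\Lambda m^{5/2}Y^{-3/4}\sum_{j\text{ fed}}\bar\jmath^{\,-3/8}.$$

Group the indices into intervals $2^iK\le\bar\jmath<2^{i+1}K$. By (A.3), the last sum is at most $C(Y^{2/3}K^{-1/24}+K^{-3/8}\log n)$. With $s=Y\sqrt K$, we obtain

$$\chi\le\frac1m+C\Lambda m^{5/2}\big(s^{-1/12}+s^{-3/4}\log n\big).$$

If $s\ge m^{60}$, this is at most $C/m$. Thus (A.10) follows.

### A.3. Change of volume

Let $\tau(j)$ be the maximal subtree of thin segments containing $\xi_j$. For a segment $e\notin\tau(j)$ of positive area, (4) gives

$$\Big(\frac{x_e'}{x_e}\Big)^2=(1+\eta_{ej})\prod_{f\succ e}(1+a_{fj}). \tag{A.13}$$

Here $\eta_{ej}$ is the relative change of $Y_e$. If $f$ feeds $\xi_j$, then $f$ is thick, and

$$a_{fj}=\phi_f\,\frac{1/q_f-\zeta_{fj}}{1+\zeta_{fj}},$$

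where $\zeta_{fj}$ is the relative change of $Z_f$. Otherwise $a_{fj}=0$. Zero areas outside $\tau(j)$ remain zero.

We divide the change of volume into three parts.

*Segments with no small end upstream.* We count the segment's own upstream end in this condition. Such a segment is thick, and (A.9) and (A.10) apply to every factor in (A.13).

Put $u_j=\eta_{ej}+\sum_{f\succ e}a_{fj}$. When $f$ feeds $\xi_j$, we have $a_{fj}\le\phi_f(1/q_f-\zeta_{fj}+\zeta_{fj}^2)$. Hence $\sum_ja_{fj}\le C\varepsilon\phi_f$. Using (A.5), we find

$$\sum_ju_j\le1+C\varepsilon\log n,\qquad\max_j|u_j|\le C\varepsilon\log n,\qquad\sum_j|u_j|\le C\log n.$$

Since $x_e'/x_e\le e^{u_j/2}$,

$$\sum_j\Big(\frac{x_e'}{x_e}-1\Big)\le\frac12+C\varepsilon\log^2n\le\frac12+\frac C{\log^2n}. \tag{A.14}$$

*The other segments outside $\tau(j)$.* Let $s_j$ be the sum of $\phi_f/q_f$ over the thick segments $f\succ e$ feeding $\xi_j$. By (A.5), $s_j\le C\log n/m\le1$ and $\sum_js_j\le C\log n$. The product over $f$ in (A.13) is at most $e^{s_j}$. Together with (A.9), this gives

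$$\sum_{j:\ e\notin\tau(j)}\Big(\frac{x_e'}{x_e}-1\Big)\le C\log n.$$

All these segments lie downstream of maximal small ends, which feed disjoint sets of terminals. By Proposition 2(i), their total volume is bounded by (A.6). Their contribution, summed over $j$, is therefore at most $Cm^{61}k^{-1/6}x_0$.

*The subtree $\tau(j)$ and the new terminal segment.* Let $Y,x,p$ be the old values at the upstream end of $\tau(j)$. Let $f$ be the thick segment immediately above it, so that $p=Z_f/x_f^2$. The same product bound gives $p/p'\le3$. By Proposition 2(i) and (A.12), the entire new volume of this part is at most

$$(Y')^{3/2}(p')^{-1/2}\le C\big(xY+g_j^{3/2}x_fZ_f^{-1/2}\big). \tag{A.15}$$

Each maximal thin subtree occurs for at most $m$ indices $j$. By (A.6), the first terms in (A.15) sum to at most $Cm^{61}k^{-1/6}x_0$.

Each segment $f$ occurs for at most $2m$ indices. Segments with the same flow $q$ feed disjoint sets, so their areas sum to at most $(n/q)^{1/3}x_0$. By (A.4), the second terms sum to at most

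$$Cm\Lambda^{3/2}n^{-1/2}\sum_{q\ge1}q^{-3/4}(n/q)^{1/3}x_0\le Cm^2n^{-1/6}x_0.$$

Let $V^{(j)}$ be the volume after trial connection $j$. Combining the three parts and using Proposition 2(iii), we obtain

$$\sum_{j=1}^n\big(V^{(j)}-V\big)\le\Big(\frac12+\frac C{\log^2n}\Big)V+Cm^{61}k^{-1/6}(nV)^{1/3}. \tag{A.16}$$

This holds for every choice of lengths $g_j\le\rho_{n+1}$.

### A.4. Conclusion

Local growth does at least as well as the trial connection selected by the matching in (a). Put $v_n=1+\mathbb E[V_M(T_n)\mathbf 1_{\mathcal A}]$. Divide (A.16) by $n$, take expectations and apply Jensen's inequality. By (A.1), the complement of $\mathcal G_n$ contributes at most $Cn^{-5/2}$, which is absorbed because $v_n\ge1$.

We obtain (8) with $b=1/2$, $t=1/3$ and

$$\beta_n=\frac C{\log^2(n+2)},\qquad\lambda_n=Ck^{-1/6}n^{-1/3}\log^C(n+2).$$

For the bounded range of $n$ omitted above, the same inequality follows from (A.1) after increasing $C$. Finally,

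$$\sum_{i\ge k}\frac{\beta_i}i\le\frac C{\log(k+2)},\qquad\sum_{i=k}^{n-1}\lambda_ii^{-2/3}\le Ck^{-1/6}\log^C(n+2).$$

Since $F_n\le f_n$ and $f_k\le F_k+k^{-1/3}$, Proposition 4 proves (14). □
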